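\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\sph}{\mathrm{sph}}

\title[Propagation of chaos on the critical line of the Hopfield model]{Increasing Propagation of Chaos and its Breakdown\\ on the Critical Line of the Hopfield Model}
\author{Claude}
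\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Hopfield model with $N$ spins and $M$ independent uniform $\pm1$ patterns, where $M\to\infty$ and $M=O(N)$. At the inverse temperature $\beta_c=1/(1+\sqrt{M/N})$, and throughout its critical window, the marginal of $k$ spins is asymptotically uniform in total variation if and only if $k=o(N^{1/2}M^{-1/6})$. On this scale the total variation distance converges in distribution to a functional of the Airy$_1$ point process, which does not depend on how $M$ grows. We deduce this from a limit theorem for the replica overlaps. For $M\to\infty$ with $M=o(N)$ we also treat $\beta=1$, which lies outside the window. There the threshold is $\sqrt{N/M}$ and the limiting profile is deterministic.
\end{abstract}
\subjclass[2020]{Primary: 82B44, 82B27. Secondary: 60B20, 60F05}
\keywords{Hopfield model, propagation of chaos, critical temperature, replica overlap, Airy point process}

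\maketitle

\section{Introduction}

A large particle system is called chaotic if any fixed number of its particles become independent in the limit. The notion goes back to Kac \cite{Kac}. For mean-field Gibbs measures, Ben Arous and Zeitouni \cite{BAZ} showed that the number $k$ of observed particles may grow with the system size $N$. The largest admissible $k$ measures how much of the system one has to see in order to notice the interaction. It is most interesting at a phase transition; see \cite{GLS} for the Curie--Weiss model.

L\"owe \cite{Loewe} raised this question for the Hopfield model \cite{PF,Hopfield}, whose interaction is built from $M$ random patterns. He proved chaos for $\beta<1$ and $kM=o(N)$. For $\beta=1$ and fixed $M$ he showed that it stops at $k\asymp\sqrt N$. Genovese, Mikulincer and Piana \cite{GMP} then obtained chaos for $k=o(\sqrt N)$ when $M=\alpha N$ and $\beta(1+\sqrt\alpha)<1$. These results leave open the critical behavior when the number of patterns grows.

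In that regime the transition changes its nature. The paramagnetic phase ends at $\beta_c=1/(1+\sqrt{M/N})$, where a spin glass phase begins \cite{AGS}; see \cite{Tal98} for the high-temperature side. The classical critical results for growing $M$ concern $\beta=1$ instead. Gentz and L\"owe \cite{GL} approximate the law of the order parameter when $M^{15}/N\to0$. Talagrand \cite{Tal01} shows that the squared overlap of two replicas is close to $M/N$ when $M\to\infty$ and $M\le N/(\log N)^{11}$. At $\beta_c$ we know of no earlier result that gives the order of the overlap for binary patterns, or the range of chaos.

We determine both, together with their limit laws, for every diverging $M=O(N)$. Chaos stops at $k\asymp N^{1/2}M^{-1/6}$. This scale interpolates between the $\sqrt N$ of \cite{Loewe} and $N^{1/3}$ for an extensive number of patterns, and after rescaling the limit is the same in all cases. We also find the threshold at $\beta=1$ for every diverging $M=o(N)$. On the way we remove the logarithm from the overlap theorem of Talagrand just quoted.

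The closest work concerns the Sherrington--Kirkpatrick (SK) model. Du and Huang \cite{DH1,DH2} found its critical overlap law by comparing Ising spins with spherical spins. Both this idea and the form of our limit object are theirs. In \cite[Section 1.4]{DH2} they predict the overlap law for Ising spins in the critical window, and note that their comparison does not reach its low-temperature half. (For partition functions, an extension to the window is reported in \cite[Remark 2.4]{DH1}.) With Gong and Li \cite{DGHL} they used a spherical Hopfield model, with Gaussian disorder and $M\asymp N$, to obtain free energy fluctuations of critical perceptrons. Pei \cite{Pei} carried the SK overlap law over to non-Gaussian couplings by means of a cancellation due to Chen \cite{Chen}, which we also use. Our proofs do not invoke the theorems of these papers.

\subsection{The Model}
Let $\Xi=(\xi_i^\mu)$ be an $N\times M$ matrix of independent Rademacher variables, with rows $\xi_1,\dots,\xi_N$. The Hopfield Gibbs measure on $\{-1,+1\}^N$ is
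\[
\mu_N(\sigma)\propto\exp\Big(\frac{\beta N}{2}\|m_N(\sigma)\|^2\Big),\qquad m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i .
\]
Its marginal on the first $k$ spins is $\mu_N^{(k)}$, and $\pi$ is the uniform law on $\{-1,+1\}$. We write $\la\cdot\ra$ for the average over independent samples (replicas) $\sigma^1,\sigma^2,\dots$ from $\mu_N$, and $\E$ for the average over the disorder. The replica overlaps are
\[
R_{bb'}=\frac1N\sum_i\sigma_i^b\sigma_i^{b'},\qquad R=R_{12},\qquad R_{1234}=\frac1N\sum_i\sigma_i^1\sigma_i^2\sigma_i^3\sigma_i^4 .
\]
Throughout,
\begin{equation}\label{eq:scales}
a=\sqrt{\frac MN},\qquad \beta_c=\frac1{1+a},\qquad \ell=\Big(\frac{N(1+a)}{a}\Big)^{1/3}=(1+a)^{1/3}\,\frac{N^{1/2}}{M^{1/6}} .
\end{equation}
By the \emph{critical window} we mean the regime
\begin{equation}\label{eq:window}
M\to\infty,\qquad M=O(N),\qquad \beta=\beta_c\Big(1+\frac{\theta_N}{\ell}\Big),\qquad\theta_N\to\theta\in\R .
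\end{equation}

\subsection{Statement of the results}
Let $\chi_1>\chi_2>\cdots$ be the Airy$_1$ point process, that is, the scaling limit of the largest eigenvalues of the Gaussian orthogonal ensemble. Put $z_0=\chi_1+1$, $v_j=1/(z_0-\chi_j)$ and
\begin{equation}\label{eq:S}
S=\lim_{y=2^n\to\infty}\Big[\sum_{j\ge1}\Big(\frac1{z_0-\chi_j}-\frac1{iy-\chi_j}\Big)-\sqrt{iy}\Big].
\end{equation}
This is a renormalized value of the divergent series $\sum_jv_j$. Given $\chi$, let $\Gamma_\theta$ be the law of independent variables $X_j\sim\mathcal N(0,v_j)$ conditioned on $\sum_j(X_j^2-v_j)=\theta-S$.

More precisely, let $g=(g_j)$ be i.i.d.\ standard Gaussian, and let $f_J$ be the continuous density of $\sum_{j>J}v_j(g_j^2-1)$. Under $\Gamma_\theta$ the first $J$ coordinates have density
\begin{equation}\label{eq:Gamma}
f_J\Big(\theta-S-\sum_{j\le J}(x_j^2-v_j)\Big)\Big/f_0(\theta-S)
\end{equation}
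with respect to $\bigotimes_{j\le J}\mathcal N(0,v_j)$. This follows the construction in \cite{DH2}, except that we renormalize along the imaginary axis. Section \ref{sec:overlap} shows that all these objects exist almost surely, and that $X^1\cdot X^2=\sum_jX_j^1X_j^2$ converges in $L^2(\Gamma_\theta^{\otimes2})$.

\begin{theorem}[Overlaps in the critical window]\label{thm:overlap}
Assume \eqref{eq:window}. For every $n\ge2$ and every bounded continuous $f$,
\[
\big\la f\big((\ell R_{bb'})_{b<b'\le n}\big)\big\ra\longrightarrow\int f\big((X^b\cdot X^{b'})_{b<b'\le n}\big)\,d\Gamma_\theta^{\otimes n}
\]
in distribution, jointly for any finite number of such functions.
\end{theorem}

For $\rho\in[0,\infty)$ define, conditionally on $\chi$,
\[
D_\theta(\rho)=\TV\big(\mathrm{Law}(\sqrt\rho\,X+g),\,\mathrm{Law}(g)\big),\qquad X\sim\Gamma_\theta\text{ independent of }g,
\]
and put $D_\theta(\infty)=1$.

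\begin{theorem}[Chaos in the critical window]\label{thm:chaos}
Assume \eqref{eq:window}, and let $k\le N$ satisfy $k/\ell\to\rho\in[0,\infty]$. Then
\[
\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\longrightarrow D_\theta(\rho)\qquad\text{in distribution.}
\]
For $0<\rho<\infty$ we have $0<D_\theta(\rho)<1$ almost surely. In particular, the distance tends to $0$ in probability if and only if $k=o(N^{1/2}M^{-1/6})$. It tends to $1$ in probability if and only if $k/(N^{1/2}M^{-1/6})\to\infty$.
\end{theorem}

The value $\beta=1$ corresponds to $\theta_N=a\ell\asymp M^{1/3}$, so it leaves the window as soon as $M$ diverges. It is the case $\tau_N=0$ of our last theorem.

\begin{theorem}[Between $\beta_c$ and $1$]\label{thm:one}
Let $M\to\infty$, $M=o(N)$, and $1/\beta=1+\tau_Na$ with $\tau_N\to\tau\in[0,1)$. Then for every $\varepsilon>0$,
\[
\E\big\la\one\big\{\big||R|/a-(1-\tau)\big|>\varepsilon\big\}\big\ra\longrightarrow0 .
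\]
If $k\le N$ and $(1-\tau)ak\to\rho\in[0,\infty]$, then, in probability,
\[
\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\longrightarrow\TV\Big(\tfrac12\mathcal N(-\sqrt\rho,1)+\tfrac12\mathcal N(\sqrt\rho,1),\ \mathcal N(0,1)\Big),
\]
where the right-hand side is read as $1$ for $\rho=\infty$.
\end{theorem}

\begin{remark}
For $M=\lfloor\alpha N\rfloor$ and $\beta=1/(1+\sqrt\alpha)$, with any $\alpha>0$, Theorems \ref{thm:overlap} and \ref{thm:chaos} apply with $\theta=0$ and $\ell\sim(1+\alpha^{-1/2})^{1/3}N^{1/3}$. We do not treat the crossover $1\ll\theta_N\ll M^{1/3}$, nor the spin glass phase beyond the window when $M\asymp N$.
\end{remark}

\subsection{Outline of the proofs}\mbox{}

\medskip\noindent\textit{Step 1: Overlaps determine marginals.}
Under two moment conditions, a random set of $k$ spins looks like a signal in Gaussian noise, and the Gram array of the signal is the limit of $(kR_{bb'})$. This is Proposition \ref{prop:marginal}, which is not specific to the Hopfield model.

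\medskip\noindent\textit{Step 2: Spherical spins and Gaussian patterns.}
Here the Gibbs measure is a conditioned Gaussian. Its limit follows from a resolvent estimate that is uniform in $M/N$.

\medskip\noindent\textit{Step 3: Ising spins and binary patterns.}
We compare the cube with the sphere conditionally on the spectrum. A one-sided bound, which comes from Jensen's inequality, is enough, and it holds on both sides of $\beta_c$. We then exchange the entries of $\Xi$. The fourth-order terms in this exchange are of total size one, but they cancel.

\medskip\noindent\textit{Step 4: Beyond the window.}
For $M=o(N)$ the mixing measure is governed by a quartic potential. Large deviations bound the overlap from above, and a cavity identity shows that the bound is attained.

\section{Preliminaries}

Constants $c,C>0$ may change from line to line, and estimates are meant for large $N$. When countably many statistics of the disorder are tight, Skorokhod's theorem lets us pass to a subsequence and couple the disorders so that these statistics converge almost surely. We call this \emph{coupling along a subsequence}. It suffices for our purposes because the limit laws will not depend on the subsequence.

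Call a random matrix \emph{admissible} if its entries are independent and each is either Rademacher or standard Gaussian. We use two standard facts about an admissible $N\times M$ matrix. First, by \cite[Theorem 4.4.5]{Ver},
\begin{equation}\label{eq:norm}
\P\big(\|\Xi\|_\op>C(\sqrt N+\sqrt M+t)\big)\le2e^{-t^2}.
\end{equation}
Second, a convex $L$-Lipschitz function of the entries deviates from its median by more than $t$ with probability at most $Ce^{-ct^2/L^2}$. This is Talagrand's inequality \cite[Chapter 4]{Led}; Gaussian entries are included by the central limit theorem.

\subsection{Mixture representation}
As in \cite{Loewe}, we linearize the Hamiltonian. For any real matrix $\Xi$, consider the probability measure on $\{-1,+1\}^N\times\R^M$ proportional to
\begin{equation}\label{eq:HS}
\exp\Big(\sigma\cdot\Xi u-\frac N{2\beta}\|u\|^2\Big)\,\pi^{\otimes N}(d\sigma)\,du .
\end{equation}
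Its first marginal is $\mu_N$. Its second marginal, the mixing measure, has density proportional to $e^{-N\|u\|^2/(2\beta)}\prod_i\cosh(\xi_i\cdot u)$. Given $u$, the spins are independent with means $\tanh(\xi_i\cdot u)$. We keep the notation $\la\cdot\ra$ for replicas of \eqref{eq:HS}. A prime denotes a second replica.

\subsection{Total variation of the $k$-marginal in terms of overlaps}
A link between the overlap and the $\chi^2$-distance of the marginals appears in \cite{GMP}. The next result gives the exact limit of the total variation distance.

\begin{proposition}\label{prop:marginal}
Let $\la\cdot\ra$ refer to any deterministic sequence of probability measures on $\{-1,+1\}^N$, and let $k\to\infty$. Let $X$ be a random sequence with $\E X_iX_j=0$ for $i\ne j$ and $0<\sum_j(\E X_j^2)^2<\infty$. Suppose that
\begin{enumerate}
\item[(i)] $(kR_{bb'})_{b<b'}$ converges in finite-dimensional distributions to $(X^b\cdot X^{b'})_{b<b'}$, where the $X^b$ are independent copies of $X$;
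\item[(ii)] $\sup_N\la e^{2k|R|}\ra<\infty$;
\item[(iii)] $k^2\la R_{1234}^2\ra\to0$.
\end{enumerate}
Then the total variation distance between $\pi^{\otimes k}$ and the marginal on a uniformly chosen set of $k$ sites converges in probability to $\TV(\mathrm{Law}(X+g),\mathrm{Law}(g))$.
\end{proposition}

\begin{proof}
Put $x=\sqrt{k/N}\,\sigma$, so that $x\cdot x'=kR$, and let $\Sigma=\la xx^\top\ra$. Discard the vanishing coordinates of $X$, and order the others so that $t_j=\E X_j^2$ is nonincreasing. By (i) and (ii), for each integer $p\ge2$,
\[
\tr\Sigma^p=\la(x^1\cdot x^2)(x^2\cdot x^3)\cdots(x^p\cdot x^1)\ra\longrightarrow\sum_jt_j^p .
\]
Hence the $j$-th largest eigenvalue of $\Sigma$ tends to $t_j$. Fix $J$ with $t_J>t_{J+1}$; if only finitely many coordinates remain, let $J$ be their number and $t_{J+1}=0$. Let $\Pi$ project onto the top $J$ eigenvectors of $\Sigma$, and write $\bar X=(X_1,\dots,X_J)$.

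\smallskip\noindent\textit{The law of $\Pi x$.}
Given $\varepsilon>0$, choose a polynomial $h$ with $|h(t)-\one\{t>(t_J+t_{J+1})/2\}|\le\varepsilon t$ for all $t\ge0$ in a neighborhood of $[0,t_{J+1}]\cup[t_J,t_1]$. By Cauchy--Schwarz,
\[
\la|x^b\cdot(h(\Sigma)-\Pi)x^{b'}|\ra\le\varepsilon\tr\Sigma^2 ,
\]
also for $b=b'$. The analogous bound holds for $X$.

For $r\ge1$, the quantity $x^b\cdot\Sigma^rx^{b'}$ is the average of $(x^b\cdot y^1)(y^1\cdot y^2)\cdots(y^r\cdot x^{b'})$ over $r$ further replicas. By (ii), it is approximated in $L^2$, uniformly in $N$, by empirical means of such products. Since $h(0)=0$, (i) now shows that the Gram array of the $\Pi x^b$, diagonal included, converges in law to that of the $\bar X^b$.

The Gram array of an infinite i.i.d.\ sample determines a law on $\R^J$ up to an orthogonal map. So, along subsequences and in a suitable orthonormal basis of the range of $\Pi$, the vector $\Pi x$ converges in law to $\bar X$.

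\smallskip\noindent\textit{A central limit theorem.}
Since $\la R_{1234}^2\ra=N^{-2}\sum_{i,j}\la\sigma_i\sigma_j\ra^4\ge1/N$, (iii) gives $k^2/N\to0$. We may therefore draw the sites $i_1,\dots,i_k$ independently, as they are distinct with probability tending to one. Let $\epsilon\sim\pi^{\otimes k}$ and $\omega_n=\sqrt{N/k}\,\epsilon_ne_{i_n}$. These vectors are i.i.d.\ and centered, with covariance $I/k$.

If $\phi$ is a unit eigenvector of $\Sigma$ with eigenvalue $t$, then $t\phi_i=\la x_i(\phi\cdot x)\ra$, and so
\[
t^4\|\phi\|_4^4=\frac{k^2}N\Big\la R_{1234}\prod_{b=1}^4(\phi\cdot x^b)\Big\ra\le\frac{k^2}N\la R_{1234}^2\ra^{1/2}\,t^2 .
\]
By (iii), $\sum_n\E\|\Pi\omega_n\|^4=(N/k)\sum_i\|\Pi e_i\|^4\to0$. Thus $\max_n\|\Pi\omega_n\|\to0$ and $\sum_n(\Pi\omega_n)(\Pi\omega_n)^\top\to I_J$ in probability. These quantities depend only on the sites. Given the sites, $Y=\sum_n\Pi\omega_n$ is therefore uniformly subgaussian and asymptotically standard normal.

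\smallskip\noindent\textit{The likelihood ratio.}
For distinct sites the distance in question is $\frac12\E_\epsilon|L-1|$, where $L=\la\prod_n(1+\omega_n\cdot x)\ra$. Let $\psi:\R^J\to[0,1]$ be continuous with compact support, and put
\[
\widetilde L=\Big\la\psi(\Pi x)\prod_n(1+\omega_n\cdot\Pi x)\Big\ra .
\]
We have $\E\prod_n(1+\omega_n\cdot y)(1+\omega_n\cdot y')=(1+y\cdot y'/k)^k$ for fixed vectors $y,y'$, and $|\Pi x\cdot\Pi x'|\le k$. Hence
\[
\E(L-\widetilde L)^2\le\la e^{x\cdot x'}\ra-\big\la(1+\Pi x\cdot\Pi x'/k)^k\,\psi(\Pi x)\psi(\Pi x')\big\ra .
\]
The right-hand side tends to $\E e^{X\cdot X'}-\E[e^{\bar X\cdot\bar X'}\psi(\bar X)\psi(\bar X')]$. By Fatou's lemma, this is arbitrarily small if we let $\psi\uparrow1$ and then take $J$ large.

Finally, expanding the logarithm of the product gives
\[
\widetilde L=(1+o(1))\big\la\psi(\Pi x)e^{Y\cdot\Pi x-\|\Pi x\|^2/2}\big\ra .
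\]
So $\E_\epsilon|\widetilde L-1|$ converges in probability to $\E_g\big|\E_X[\psi(\bar X)e^{\bar g\cdot\bar X-\|\bar X\|^2/2}]-1\big|$. As $\psi\uparrow1$, this tends to twice the total variation distance between the laws of $\bar X+\bar g$ and $\bar g$. That distance increases with $J$ to the asserted limit.
\end{proof}

\subsection{Control of the mixing measure in the critical window}
Assume \eqref{eq:window}, and let $\Xi$ be any admissible matrix. The estimates of this subsection are uniform over such matrices. We have
\begin{equation}\label{eq:orders}
\kappa:=a\ell\asymp M^{1/3},\qquad \ell^2=o(N),\qquad N=o(\ell^4),\qquad \beta^{-1}-1=a\big(1+O(M^{-1/3})\big).
\end{equation}
Let $\gamma=\mathcal N\big(0,I_M/(N(\beta^{-1}-1))\big)$. We normalize \eqref{eq:HS} as
\[
\cZ(d\sigma,du)=e^{\sigma\cdot\Xi u-N\|u\|^2/2}\,\pi^{\otimes N}(d\sigma)\gamma(du),
\]
and write $Z$ for its total mass. Every entry $\xi$ satisfies
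\begin{equation}\label{eq:mgf}
e^{t^2/2-t^4/12}\le\E e^{t\xi}\le e^{t^2/2}.
\end{equation}
With $q=u\cdot u'$, it follows that
\begin{equation}\label{eq:moments}
\E\cZ\le\pi^{\otimes N}\otimes\gamma,\qquad\E\cZ^{\otimes2}\le e^{NqR}\,(\pi^{\otimes N}\otimes\gamma)^{\otimes2}.
\end{equation}
The spin average of $e^{NqR}$ is $\cosh(q)^N\le e^{Nq^2/2}$. Under $\gamma^{\otimes2}$, the cosine $y=q/(\|u\|\|u'\|)$ is independent of the two norms, and its density is at most
\begin{equation}\label{eq:angle}
C\sqrt M\exp(-My^2/2-My^4/4).
\end{equation}

For $\omega$ uniform on the unit sphere of $\R^M$, we have $M\|\omega\|_4^4\to3$ in probability. The function $\|\cdot\|_4$ is $1$-Lipschitz, so concentration on the sphere provides $\varepsilon_M\to0$ with
\[
\P\big(|M\|\omega\|_4^4-3|>\varepsilon_M\big)\le\exp(-M^{0.45}).
\]
Call $u$ \emph{flat} if its direction $\omega$ satisfies $|M\|\omega\|_4^4-3|\le\varepsilon_M$.

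The next proof follows Talagrand's way of combining a second moment bound with concentration \cite[Section 2.2]{TalBook}.

\begin{lemma}\label{lem:Z}
With probability at least $1-e^{-M^c}$ we have $Z\ge\exp(-M^{0.41})$.
\end{lemma}

\begin{proof}
Let $B$ be the set of flat $u$ with $\|u\|^2\le a$. By \eqref{eq:orders} and the form of the $\chi^2_M$ density, $\gamma(B)\ge\exp(-CM^{1/3})$. Put $Y=\cZ(u\in B)/\gamma(B)$, and let $\la\cdot\ra_B$ be the Gibbs average conditioned on $u\in B$.

On $B$ we have $N\|u\|_4^4\le4$, so $\E Y\ge e^{-1/3}$ by \eqref{eq:mgf}. On $B\times B$ we have $Nq^2\le My^2$, so \eqref{eq:moments} and \eqref{eq:angle} give
\[
\E Y^2\le C\sqrt M,\qquad\E\big[Y^2\la\one\{|y|>M^{-1/5}\}\ra_B\big]\le C\sqrt M e^{-M^{1/5}/4}.
\]
By the Paley--Zygmund inequality and \eqref{eq:norm}, the event
\[
\mathcal A=\big\{Y\ge\tfrac13,\ \la y^2\ra_B\le2M^{-2/5},\ \|\Xi\|_\op^2\le CN\big\}
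\]
has probability at least $cM^{-1/2}$. On $\mathcal A$,
\[
\|\nabla_\Xi\log Y\|^2=\sum_i\|\la u\tanh(\xi_i\cdot u)\ra_B\|^2\le\|\la uu^\top\ra_B\|_\op\,\la\|\Xi u\|^2\ra_B\le CM^{4/5},
\]
because $\|\la uu^\top\ra_B\|_\op^2\le\la q^2\ra_B\le a^2\la y^2\ra_B$.

The function $\log Y$ is convex in $\Xi$. The supremum of its tangent planes at points of $\mathcal A$ is a convex, $CM^{2/5}$-Lipschitz minorant, which is at least $-\log3$ on $\mathcal A$. By concentration, the median of this minorant is at least $-CM^{2/5}\sqrt{\log M}$. A second application of concentration proves the lemma.
\end{proof}

Set $\eta=M^{-0.29}$, $\delta_N=N^{-1/20}$ and
\[
\cU=\big\{u\text{ flat}:\ \big|\|u\|^2/a-1\big|\le\eta\big\}.
\]
Uniformly on $\cU$ we have $N\|u\|_4^4\to3$. Let $\cZ_\cU$ be the restriction of $\cZ$ to $\{u\in\cU\}$, and let $\la\cdot\ra_\cU$ be the corresponding normalized average.

\begin{lemma}\label{lem:apriori}
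The following estimates hold.
\begin{enumerate}
\item[(a)] $\gamma(\cU^c)\le\exp(-cM^{0.42})$ and $\E\la\one\{u\notin\cU\}\ra\le e^{-M^c}$.
\item[(b)] $\E\la\one\{|y|>M^{-1/8},\text{ or one of }u\pm u'\text{ is not flat}\}\ra_\cU\le e^{-M^c}$.
\item[(c)] $\E\cZ_\cU^{\otimes2}(|R|>\delta_N)\le\exp(-cN^{4/5})$, and $\E\la R^2\ra_\cU\to0$.
\item[(d)] $\E\la\sigma_1\sigma_2\ra_\cU^6=o(\ell^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from $\chi^2$ tails and \eqref{eq:orders}. The second follows from the first, \eqref{eq:moments} and Lemma \ref{lem:Z}. In particular, $\cZ_\cU$ has mass at least $\frac12\exp(-M^{0.41})$ with probability at least $1-e^{-M^c}$.

On $\cU\times\cU$ we have
\[
Nq^2/2\le My^2/2+2M\eta y^2\le My^2/2+My^4/8+8M\eta^2 .
\]
So the image of $\E\cZ_\cU^{\otimes2}$ under $y$ has density at most
\begin{equation}\label{eq:ydens}
C\sqrt M\exp(8M^{0.42}-My^4/8).
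\end{equation}
Given $\|u\|$, $\|u'\|$ and $y$, each of $u\pm u'$ has a uniform direction under $\gamma^{\otimes2}$. Failure of flatness thus costs a further factor $2\exp(-M^{0.45})$. Dividing by the squared mass of $\cZ_\cU$ proves (b).

If $|q|>\delta_N/2$, then $My^4\ge cN\delta_N^4=cN^{4/5}$, and we use \eqref{eq:ydens}. Now let $|q|\le\delta_N/2$. Under the weight $e^{NqR}$, the products $\sigma_i\sigma_i'$ are independent with mean $\tanh q$. By Hoeffding's inequality, $|R|>\delta_N$ then costs a factor $2e^{-N\delta_N^2/8}$. This proves (c).

For (d), let $\la\cdot\ra_0$ refer to the mixing measure on $\cU$ with the factors $\cosh(\xi_1\cdot u)$ and $\cosh(\xi_2\cdot u)$ removed. It is independent of $\xi_1$ and $\xi_2$, and
\[
\la\sigma_1\sigma_2\ra_\cU=\Lambda^{-1}\la\sinh(\xi_1\cdot u)\sinh(\xi_2\cdot u)\ra_0,\qquad\Lambda=\la\cosh(\xi_1\cdot u)\cosh(\xi_2\cdot u)\ra_0 .
\]
Here $\Lambda\ge1$ and $\E\Lambda\le C$. Also $\la F\ra_0\le\Lambda^2\la F\ra_\cU$ for $F(u,u')\ge0$. Splitting on $\{\Lambda>M\}$ and using (b), we get $\E\la q^6\ra_0\le Ca^6M^{-3/4}$.

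For $u^1,\dots,u^6\in\cU$ and independent signs $\epsilon_b$, \eqref{eq:mgf} gives
\[
\E\prod_{b=1}^6\sinh(\xi_i\cdot u^b)=\E_\epsilon\big[\epsilon_1\cdots\epsilon_6\,e^{\|\sum_b\epsilon_bu^b\|^2/2}\big]+O\Big(\frac1N\Big)=O\Big(\max_{b\ne b'}|u^b\cdot u^{b'}|^3+\frac1N\Big).
\]
Indeed, at least three factors $\epsilon_b\epsilon_{b'}$ are needed to cancel all six signs. Hence $\E\la\sigma_1\sigma_2\ra_\cU^6\le C(a^6M^{-3/4}+N^{-2})$. This is $o(\ell^{-2})$, because $\ell^{-2}\asymp a^2M^{-2/3}$.
\end{proof}

\section{Proof of Theorem \ref{thm:overlap}}\label{sec:overlap}

Assume \eqref{eq:window}. We prove that, for bounded continuous $f$ and every $\lambda>0$,
\begin{gather}
\E\big\la f\big((\ell R_{bb'})_{b<b'\le n}\big)\big\ra_\cU\longrightarrow\E\int f\big((X^b\cdot X^{b'})_{b<b'\le n}\big)\,d\Gamma_\theta^{\otimes n},\label{eq:goal1}\\
\la e^{\lambda\ell|R|}\ra_\cU\ \text{ is bounded in probability.}\label{eq:goal2}
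\end{gather}
A product of Gibbs averages is a Gibbs average over more replicas. So \eqref{eq:goal1} gives convergence of all joint moments, and Theorem \ref{thm:overlap} follows by Lemma \ref{lem:apriori}(a).

Until Section \ref{sec:binary}, we replace $\Xi$ by a standard Gaussian matrix $G$.

\subsection{The edge of the spectrum}\label{sec:edge}
Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of $GG^\top/N$. Define $\chi_{N,j}$ and $S_N$ by
\[
\lambda_j=(1+a)^2+\frac{(1+a)\ell}N\chi_{N,j},\qquad S_N(z)=\sum_{j=1}^N\frac1{z-\chi_{N,j}}-\ell .
\]
Since $(1+a)\ell=(\sqrt N+\sqrt M)^{4/3}(NM)^{-1/6}$, this is the usual soft edge scaling. By \cite[Theorem 1.4]{RRV}, $(\chi_{N,j})_{j\le J}$ converges in law to $(\chi_j)_{j\le J}$ for each $J$ whenever $\min(M,N)\to\infty$, with no condition on $M/N$. The following estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:loop}
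Put $P_N(z)=z\big(1+S_N(z)/\ell\big)\big(1-S_N(z)/\kappa\big)-S_N(z)^2$. There is $\varepsilon_0>0$ such that, for $1\le y\le\varepsilon_0\kappa^2$,
\[
|S_N(iy)|^2\le2|P_N(iy)|+3y,\qquad\E|P_N(iy)|^2\le C/y .
\]
\end{lemma}

Realize $G$ as $UG_0$, where $G_0G_0^\top=N\operatorname{diag}(\lambda_j)$ and $U$ is an independent Haar orthogonal matrix. Define $\cZ_\sph$ like $\cZ$, with $G_0$ in place of $\Xi$ and with a spin $s$ uniform on the sphere $\|s\|^2=N$. Let $Z_\sph$ be its mass and $\la\cdot\ra_\sph$ its normalized average. Let $\nu$ be the image of $\cZ_\cU/Z_\sph$ under $\sigma\mapsto s=U^\top\sigma$. Then
\begin{equation}\label{eq:first}
Z_\sph=\E_UZ,\qquad\E_U\nu(F)=\la F\,\one\{u\in\cU\}\ra_\sph .
\end{equation}
By Markov's inequality and Lemma \ref{lem:Z}, $Z_\sph\ge Z/M\ge\exp(-2M^{0.41})$ with probability tending to one.

We now couple the matrices $G_0$ along a subsequence so that, almost surely, $\chi_{N,j}\to\chi_j$ for every $j$, the value $S_N(iy)$ has a limit $S_\infty(iy)$ for every $y=2^n$, and
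\begin{gather}
|S_N(iy)|\le C\sqrt y\qquad\text{for all }y=2^n\in[1,\varepsilon_0\kappa^2],\label{eq:Sbound}\\
\la\one\{u\notin\cU\}\ra_\sph\to0,\qquad e^{N^{3/4}}\,\E_U\nu^{\otimes2}(|R|>\delta_N)\to0 .\label{eq:negl}
\end{gather}
The tightness needed for \eqref{eq:Sbound} comes from Lemma \ref{lem:loop} and a union bound over $n$. The convergence in probability needed for \eqref{eq:negl} comes from Lemma \ref{lem:apriori}(a),(c) and the lower bound on $Z_\sph$. Through Section \ref{sec:cube}, constants may depend on the realization of the coupled sequence.

For dyadic $y$ as in \eqref{eq:Sbound},
\begin{equation}\label{eq:squares}
\sum_j|iy-\chi_{N,j}|^{-2}=-\operatorname{Im}S_N(iy)/y\le Cy^{-1/2}.
\end{equation}
The sum of $\chi_{N,j}^{-2}$ over $|\chi_{N,j}|>y$ is therefore at most $Cy^{-1/2}$. Since $\chi_j\to-\infty$, the sequence $v_{N,j}=1/(z_0-\chi_{N,j})$, extended by zeros, satisfies
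\[
\sum_jv_j^2<\infty,\qquad\sum_j(v_{N,j}-v_j)^2\to0 .
\]
For the same reason, we may pass to the limit termwise in
\[
S_N(z_0)-S_N(iy)=\sum_j\frac{iy-z_0}{(z_0-\chi_{N,j})(iy-\chi_{N,j})}.
\]

By Lemma \ref{lem:loop} and Fatou's lemma, $\E|S_\infty(iy)^2-iy|=O(y^{-1/2})$. Since $\operatorname{Im}S_\infty(iy)\le0$, we have $|S_\infty(iy)-\sqrt{iy}|\ge\sqrt{y/2}$. Thus $\E|S_\infty(iy)+\sqrt{iy}|=O(1/y)$, which is summable over $y=2^n$. It follows that the limit \eqref{eq:S} exists almost surely and that $S_N(z_0)\to S$. Moreover $\sum_jv_j=\infty$, because otherwise $S_\infty(iy)$ would stay bounded.

\subsection{Spherical spins}
Put $x=\sqrt{(\ell+\theta_N)/N}\,s$. With $R=s\cdot s'/N$, we then have $x\cdot x'=(\ell+\theta_N)R$. Under $\la\cdot\ra_\sph$, the vector $x$ has density proportional to $\exp(\frac12\sum_j\chi_{N,j}x_j^2)$ on the sphere $\|x\|^2=\ell+\theta_N$. Equivalently, its coordinates are independent $\mathcal N(0,v_{N,j})$ variables conditioned on
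\[
\sum_j(x_j^2-v_{N,j})=\theta_N-S_N(z_0).
\]

\begin{lemma}\label{lem:sphere}
The finite-dimensional distributions of $x$ under $\la\cdot\ra_\sph$ converge to those of $\Gamma_\theta$. Moreover,
\begin{equation}\label{eq:sphere}
\Big\la\Big(\sum_{j>J}x_jx_j'\Big)^2\Big\ra_\sph\le C\sum_{j>J}v_{N,j}^2,\qquad\big\la\exp\big(cN|R|^3+c\ell^2R^2\big)\big\ra_\sph\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_{N,J}$ be the density of $\sum_{j>J}v_{N,j}(g_j^2-1)$. The characteristic functions converge pointwise, and their first four factors bound them by $C_J/(1+t^2)$. So $f_{N,J}$ converges uniformly to the bounded continuous density $f_J$.

Since $\sum_jv_j=\infty$, the support of $f_1$ is unbounded below. Convolution with the law of $v_1(g_1^2-1)$ shows that $f_0>0$ everywhere. The finite-$N$ version of \eqref{eq:Gamma} therefore converges to \eqref{eq:Gamma}. These probability densities are consistent, so they define $\Gamma_\theta$.

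Weighting by $x_j^2/v_{N,j}$ replaces a $\chi^2_1$ variable by a $\chi^2_3$ variable. This adds an independent summand, and so does not increase the supremum of $f_{N,0}$. Hence $\la x_j^2\ra_\sph\le Cv_{N,j}$. The first bound in \eqref{eq:sphere} follows from the invariance under sign changes of single coordinates. In the limit, $\Gamma_\theta$ has the same invariance and $\int X_j^2\,d\Gamma_\theta\le Cv_j$.

For the second bound, let $\lambda>0$, and tilt two independent unconditioned Gaussian vectors by $e^{-\lambda\|x-x'\|^2/2}$. The normalizing constant is $\prod_j(1+2\lambda v_{N,j})^{-1/2}$. After the tilt, $(x_1,x_2,x_1',x_2')$ is independent of the other coordinates and has density at most $C(1+\lambda)$. Hence the density of $(\|x\|^2,\|x'\|^2)$ is also at most $C(1+\lambda)$. Conditioning on both norms, we obtain
\begin{align*}
\la e^{\lambda x\cdot x'}\ra_\sph&\le C(1+\lambda)\,e^{\lambda(\ell+\theta_N)}\prod_j(1+2\lambda v_{N,j})^{-1/2}\\
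&=C(1+\lambda)\exp\Big(\frac12\int_0^{2\lambda}\big(\theta_N-S_N(z_0+h)\big)\,dh\Big).
\end{align*}
Apply \eqref{eq:squares} with $y\asymp\min(1+h,\kappa^2)$. For this choice $|iy-\chi_{N,j}|\le C(z_0+h-\chi_{N,j})$, so $-S_N'(z_0+h)\le C(h^{-1/2}+\kappa^{-1})$. Therefore
\[
\log\la e^{\lambda x\cdot x'}\ra_\sph\le C(1+\lambda^{3/2}+\lambda^2/\kappa).
\]
By symmetry and Chernoff's bound, $|x\cdot x'|>t$ has probability at most $Ce^{-c\min(t^3,\kappa t^2)}$. For $t=\ell r$ with $0\le r\le1$, the minimum is at least $Nr^3$ by \eqref{eq:scales}. It is also at least $t^2-1$. This proves the claim.
\end{proof}

\subsection{Ising spins}\label{sec:cube}
For a function $F(x,x')\ge0$, let $F^*(x,x')$ be the supremum of $F(x,x'')$ over the points $x''$ of the sphere with $\|x''-x'\|\le3\sqrt\ell/N$.

\begin{lemma}\label{lem:cube}
Uniformly over continuous $F\ge0$,
\[
\E_U\nu^{\otimes2}\big(F\,\one\{|R|\le\delta_N\}\big)\le(1+o(1))\,\big\la F^*e^{NR^4}\one\{|R|\le2\delta_N\}\big\ra_\sph .
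\]
\end{lemma}

\begin{proof}
Let $(s,\tilde s)$ be a uniform pair of orthogonal vectors of norm $\sqrt N$, and put $s(r)=rs+\sqrt{1-r^2}\,\tilde s$. If $\sigma$ and $\sigma'$ have overlap $r_0$, then $(U^\top\sigma,U^\top\sigma')$ has the law of $(s,s(r_0))$. Two independent uniform points of the sphere have the law of $(s,s(r))$, where $r$ is independent of $(s,\tilde s)$ with density
\[
p_\sph(r)=(1+o(1))\sqrt{N/(2\pi)}\,(1-r^2)^{(N-3)/2}.
\]
On the cube, the overlap lies in a lattice of mesh $2/N$. By Stirling's formula, a lattice point $r_0$ with $|r_0|\le\delta_N$ has probability
\[
p(r_0)\le(1+o(1))\sqrt{\frac2{\pi N}}\,e^{-Nr_0^2/2}\le(1+o(1))\frac2N\,p_\sph(r)e^{Nr^4}\qquad\text{whenever }|r-r_0|\le\frac1N .
\]
For $u'\in\cU$ and $|r|\le1/2$, the function $r\mapsto s(r)\cdot G_0u'$ has second derivative $O(N)$, because $\|G_0\|_\op\le C\sqrt N$. Jensen's inequality gives
\[
e^{s(r_0)\cdot G_0u'}\le e^{C/N}\,\frac N2\int_{r_0-1/N}^{r_0+1/N}e^{s(r)\cdot G_0u'}\,dr .
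\]
On this interval $\|s(r)-s(r_0)\|\le2/\sqrt N$, so $F$ at $(s,s(r_0))$ is at most $F^*$ at $(s,s(r))$. Combine these three bounds, sum over $r_0$, and integrate over $s,\tilde s,u,u'$.
\end{proof}

By \eqref{eq:sphere} and $\delta_N\to0$, the averages $\la e^{2NR^4+\lambda\ell|R|}\one\{|R|\le2\delta_N\}\ra_\sph$ are bounded for each $\lambda$. Also $NR^4\to0$ in $\la\cdot\ra_\sph$-probability, since $N=o(\ell^4)$. For bounded $F\ge0$, Lemma \ref{lem:cube} and \eqref{eq:negl} thus give
\begin{equation}\label{eq:second}
\E_U\nu^{\otimes2}(F)\le\la F^*\ra_\sph+o(1).
\end{equation}

Let $\psi\ge0$ be a bounded Lipschitz function of $(x_1,\dots,x_J)$. By \eqref{eq:first}, \eqref{eq:negl} and Lemma \ref{lem:sphere}, $\E_U\nu(\psi)\to\Gamma_\theta(\psi)$. By \eqref{eq:second} with $F=\psi\otimes\psi$, $\limsup\E_U\nu(\psi)^2\le\Gamma_\theta(\psi)^2$. Hence $\nu(\psi)\to\Gamma_\theta(\psi)$ in probability. In particular, the mass of $\nu$ tends to one.

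Next take $F=\min(1,|\sum_{j>J}x_jx_j'|)$. Then $F^*\le F+O(\ell/N)$, so
\[
\limsup_N\E_U\nu^{\otimes2}(F)\le C\Big(\sum_{j>J}v_j^2\Big)^{1/2}.
\]
The rotation $U^\top$ preserves overlaps. Letting $J\to\infty$ therefore proves \eqref{eq:goal1} for Gaussian patterns.

Finally, Lemma \ref{lem:cube} with $F=e^{\lambda\ell|R|}$, together with \eqref{eq:negl}, shows that $\E_U\nu^{\otimes2}(e^{\lambda\ell|R|})$ is bounded. This proves \eqref{eq:goal2} for Gaussian patterns.

\subsection{Binary patterns}\label{sec:binary}
For $t\in[0,1]$, let each entry of $\Xi_t$ independently be Rademacher with probability $t$ and Gaussian otherwise. Given these choices the matrix is admissible, so Lemma \ref{lem:apriori} holds uniformly in $t$. For a bounded function $\Phi$ of the matrix, $\frac d{dt}\E\Phi(\Xi_t)$ is the sum over $(i,\mu)$ of the change in $\E\Phi$ when the entry $(i,\mu)$ is switched from Gaussian to Rademacher.

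First let $\Phi=\la f\ra_\cU$, where $|f|\le1$ and $f$ depends on $n$ replicas. Writing $\partial$ for the derivative in $\xi_i^\mu$, we have
\begin{equation}\label{eq:deriv}
\partial\la f\ra_\cU=\Big\la f\cdot\Big(\sum_{b\le n}\sigma_i^bu_\mu^b-n\sigma_i^{n+1}u_\mu^{n+1}\Big)\Big\ra_\cU .
\end{equation}
By iteration and H\"older's inequality, $|\partial^j\Phi|\le C\la|u_\mu|^j\ra_\cU$ for $j\le5$. On $\cU$ we have $\|u\|_\infty\le CN^{-1/4}$. Changing one entry by $h$ thus changes the average of any nonnegative function by a factor of at most $e^{C|h|}$.

The two entry laws share three moments, and their fourth moments differ by $2$. Expand $\Phi$ to fourth order around $\xi_i^\mu=0$, and then move the fourth derivative back to the actual value of the entry. This yields
\begin{equation}\label{eq:lindeberg}
\frac d{dt}\E\Phi(\Xi_t)=-\frac1{12}\sum_{i,\mu}\E\,\partial^4\Phi+O\big(N\E\la\|u\|_5^5\ra_\cU\big),
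\end{equation}
and the error is $O(N^{-1/4})$.

By \eqref{eq:deriv}, $\sum_{i,\mu}\partial^4\Phi=\la fV\ra_\cU$, where
\[
V=\sum_{\mathbf b\in\{1,\dots,n+4\}^4}c_{\mathbf b}\Big(\frac1N\sum_i\prod_{j=1}^4\sigma_i^{b_j}\Big)\Big(N\sum_\mu\prod_{j=1}^4u_\mu^{b_j}\Big)
\]
and the coefficients $c_{\mathbf b}$ depend only on $n$. Both brackets are bounded. We claim that their product converges to a constant in probability under $\E\la\cdot\ra_\cU$, uniformly in $t$. There are three cases.

If the four indices agree, the product is $N\|u\|_4^4$, which tends to $3$. If they form two distinct pairs, it is
\[
N\sum_\mu u_\mu^2u_\mu'^2=\frac N{12}\big(\|u+u'\|_4^4+\|u-u'\|_4^4-2\|u\|_4^4-2\|u'\|_4^4\big).
\]
By Lemma \ref{lem:apriori}(b), this tends to $(12+12-6-6)/12=1$. In the remaining case, the first bracket is an overlap of two or of four distinct replicas. It tends to zero by Lemma \ref{lem:apriori}(c), since $\la R_{1234}^2\ra_\cU\le\la R^2\ra_\cU$.

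So $V$ converges in $L^1$ to a constant. The choice $f=1$ gives $\la V\ra_\cU=0$, and hence the constant is zero. This is the cancellation of \cite{Chen,Pei}. The right-hand side of \eqref{eq:lindeberg} therefore tends to zero uniformly in $t$, and \eqref{eq:goal1} holds for Rademacher patterns.

For \eqref{eq:goal2}, let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $B\ge1$ put
\[
\Phi=\psi(\Lambda/B),\qquad\Lambda=\log\la e^{\lambda\ell|R|}\ra_\cU .
\]
The derivatives of $\Lambda$ are differences of cumulants under $\la\cdot\ra_\cU$ and under the two-replica measure $\la\cdot\ra_*$ obtained by tilting with $e^{\lambda\ell|R|}$. Hence $|\partial^4\Phi|\le CB^{-1}(\la u_\mu^4\ra_\cU+\la u_\mu^4\ra_*)$. A third-order expansion and the bound $N\|u\|_4^4\le4$ give $|\frac d{dt}\E\Phi(\Xi_t)|\le C/B$. Thus
\[
\P(\Lambda(\Xi_1)\ge2B)\le\P(\Lambda(\Xi_0)>B)+C/B .
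\]
This transfers \eqref{eq:goal2} to Rademacher patterns and completes the proof.\qed

\section{Where chaos ends in the critical window --- Proof of Theorem \ref{thm:chaos}}\label{sec:chaos}

Let $0<\rho<\infty$. By Lemma \ref{lem:apriori}(a), we may replace $\mu_N$ by the spin marginal of $\la\cdot\ra_\cU$. The law of this random measure is invariant under permutations of the sites. So we may also replace the first $k$ sites by a uniformly chosen set of $k$ sites.

By Cauchy--Schwarz,
\[
\ell^2\la R_{1234}^2\ra_\cU=\frac{\ell^2}{N^2}\sum_{i,j}\la\sigma_i\sigma_j\ra_\cU^4\le\big(\ell^2\la R^2\ra_\cU\big)^{1/2}\Big(\frac{\ell^2}{N^2}\sum_{i,j}\la\sigma_i\sigma_j\ra_\cU^6\Big)^{1/2}.
\]
The first factor is bounded in probability by \eqref{eq:goal2}. The second tends to zero by Lemma \ref{lem:apriori}(d) and $\ell^2=o(N)$.

Now couple along a subsequence, using this estimate, \eqref{eq:goal2}, and Theorem \ref{thm:overlap} for a countable convergence-determining family of functions. Almost surely, conditions (i)--(iii) of Proposition \ref{prop:marginal} then hold with limit $\sqrt\rho X$, where $X\sim\Gamma_\theta$. This proves convergence to $D_\theta(\rho)$.

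By Fatou's lemma and \eqref{eq:goal2}, $X\cdot X'$ has all exponential moments under $\Gamma_\theta^{\otimes2}$, almost surely. The likelihood ratio of the first $J$ coordinates of $\sqrt\rho X+g$ with respect to those of $g$ has second moment
\[
\int e^{\rho\sum_{j\le J}X_jX_j'}\,d\Gamma_\theta^{\otimes2}\le\int e^{\rho X\cdot X'}\,d\Gamma_\theta^{\otimes2},
\]
by sign symmetry and Jensen's inequality. These ratios thus form an $L^2$-bounded martingale. The law of $\sqrt\rho X+g$ is therefore absolutely continuous with respect to that of $g$, so $D_\theta(\rho)<1$. Moreover,
\[
4D_\theta(\rho)^2\le\int e^{\rho X\cdot X'}\,d\Gamma_\theta^{\otimes2}-1\longrightarrow0\qquad(\rho\to0).
\]
Since $X_1\ne0$ almost surely, the first coordinate alone shows that $D_\theta(\rho)>0$, and that $D_\theta(\rho)\to1$ as $\rho\to\infty$.

The distance $\TV(\mu_N^{(k)},\pi^{\otimes k})$ is nondecreasing in $k$, so the cases $\rho=0$ and $\rho=\infty$ follow. The two equivalences follow by passing to subsequences along which $k/\ell$ converges in $[0,\infty]$.\qed

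\section{Proof of Theorem \ref{thm:one}}

Now $a\to0$, and the patterns are Rademacher. Put $W=(\Xi^\top\Xi/N-I_M)/a$, a matrix with zero diagonal. We use three known facts, valid for $M\to\infty$ and $M=o(N)$.
\begin{itemize}
\item The empirical spectral distribution of $W$ converges in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$ \cite{BY}.
\item The largest eigenvalue of $W$ converges in probability to $2$ \cite{CP}.
\item We have $\P(\|W\|_\op>C)\to0$ and $\E\|W\|_\op^2\le C$ \cite[Theorem 4.6.1]{Ver}.
\end{itemize}

Under the mixing measure, $w=u/\sqrt a$ has density proportional to $e^{Mh_N(w)}$, where
\[
h_N(w)=\frac12w\cdot(W-\tau_N)w-\frac1N\sum_i\varphi(\xi_i\cdot w),\qquad\varphi(y)=\frac{ay^2/2-\log\cosh(\sqrt a\,y)}{a^2}.
\]
We have $\varphi(y)\asymp\min(y^4,y^2/a)$, and $\varphi(y)\to y^4/12$ locally uniformly. The ratio $\varphi(y)/y^2$ increases with $|y|$. Since $\E(\xi_1\cdot w)^4=3\|w\|^4-2\|w\|_4^4$, the natural approximation to $h_N$ is
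\[
h(w)=\tfrac12w\cdot(W-\tau)w-\tfrac14\|w\|^4+\tfrac16\|w\|_4^4 .
\]

\begin{lemma}\label{lem:quartic}
For every $K$, $\sup_{\|w\|\le K}|h_N(w)-h(w)|\to0$ in probability. If $K$ is large enough, then $\E\la\one\{\|w\|>K\}\ra\to0$.
\end{lemma}

\begin{proof}
Let $\varphi_B(y)=\min(y^4,B^4)/12$. By symmetrization and the contraction principle,
\[
\E\sup_{\|w\|\le K}\Big|\frac1N\sum_i\varphi_B(\xi_i\cdot w)-\E\varphi_B(\xi_1\cdot w)\Big|\le CB^3Ka\longrightarrow0 .
\]
As $B\to\infty$, $\E\varphi_B(\xi_1\cdot w)$ tends to $\E(\xi_1\cdot w)^4/12$, uniformly in $M$ and in $\|w\|\le K$. It remains to control the sites with $|\xi_i\cdot w|>B$.

By \eqref{eq:norm} and a union bound, with probability tending to one, every submatrix of $n$ rows has squared norm at most $C(M+n\log(eN/n))$, for every $n$. Let $y_1\ge y_2\ge\cdots$ be the ordered values of $|\xi_i\cdot w|$. Uniformly in $\|w\|\le K$,
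\[
\frac1N\sum_{j\le M}\varphi(y_j)\le\frac C{aN}\sum_{j\le M}y_j^2\le Ca\log\frac e{a^2},\qquad y_j^2\le C\log\frac{eN}j\quad(j>M).
\]
So the $M$ largest values contribute $o(1)$, both for $\varphi$ and for $\varphi_B$. The other values above $B$ contribute at most $C\int_0^1\log^2(e/t)\one\{C\log(e/t)>B^2\}\,dt$, which vanishes as $B\to\infty$. This proves the first claim.

For $\|w\|\ge K$, the monotonicity of $\varphi(y)/y^2$ and the first claim give
\[
\frac1N\sum_i\varphi(\xi_i\cdot w)\ge\frac{\|w\|^2}{K^2}\Big(\frac{K^4}{12}-o(1)\Big).
\]
For large $K$, with probability tending to one, we thus have $h_N(w)\le-K^2\|w\|^2/20$ for $\|w\|\ge K$, and $h_N\ge-C$ on the unit ball. The unit ball has volume at least $(c/M)^{M/2}$. Hence $\la\one\{\|w\|>K\}\ra\le(C/K)^M$, with $C$ independent of $K$.
\end{proof}

Fix such a $K\ge3$. From now on, $\la\cdot\ra$ is conditioned on $\|w\|\le K$. This changes the Gibbs measure by $o(1)$ in total variation. Convergence in probability of functions of replicas refers to $\E\la\cdot\ra$.

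\begin{lemma}\label{lem:deloc}
We have $\|w\|_\infty\to0$ in probability, and hence $\|w\|_4\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $\mu$, and write $w=\hat w+te_\mu$ with $\hat w_\mu=0$. Then
\[
Mh(w)=Mh(\hat w)+at\sum_i\xi_i^\mu(\xi_i\cdot\hat w)-M\Big(\frac{\tau t^2}2+\frac{t^2\|\hat w\|^2}2+\frac{t^4}{12}\Big).
\]
Condition on the patterns other than $\xi^\mu$, and suppose that the corresponding minor of $W$ has norm at most $C$. Averaging over $\xi^\mu$ gives
\[
\E_{\xi^\mu}\exp\Big(at\sum_i\xi_i^\mu(\xi_i\cdot\hat w)\Big)\le\exp\big((1+Ca)Mt^2\|\hat w\|^2/2\big).
\]
Put $I_\mu=\int_{\|\hat w\|\le K}e^{Mh(\hat w)}\,d\hat w$, which does not depend on $\xi^\mu$. Since $\tau\ge0$,
\[
\E_{\xi^\mu}\int_{\|w\|\le K,\ |w_\mu|>\varepsilon}e^{Mh(w)}\,dw\le e^{-M\varepsilon^4/12+o(M)}I_\mu .
\]
When $\|W\|_\op\le C$, the function $h$ is $C$-Lipschitz on the ball. The substitution $w=(1-1/M)\hat w+te_\mu$ with $|t|\le1/M$ then gives $I_\mu\le CM\int_{\|w\|\le K}e^{Mh(w)}\,dw$. Markov's inequality, a union bound over $\mu$, and Lemma \ref{lem:quartic} finish the proof.
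\end{proof}

\begin{lemma}\label{lem:two}
In probability, $|w^1\cdot w^2|\to1-\tau$ and $(w^1\cdot w^2)(w^2\cdot w^3)(w^3\cdot w^1)\to(1-\tau)^3$.
\end{lemma}

\begin{proof}
Put $r=2-\tau>1$, so that
\[
h(w)=\tfrac14r^2-\tfrac12w\cdot(2-W)w-\tfrac14(\|w\|^2-r)^2+\tfrac16\|w\|_4^4 .
\]
For small $\delta>0$, let $\gamma_\delta=\mathcal N(0,M^{-1}(2+\delta-W)^{-1})$. It is well defined with probability tending to one. Under $\gamma_\delta$, the component along the top eigenvector of $W$ has variance $(1+o(1))/(\delta M)$. The squared norm of the remaining components concentrates at
\[
\int\frac{\mathrm{sc}(d\lambda)}{2+\delta-\lambda}\in[1-C\sqrt\delta,1].
\]
Letting the top component supply the missing norm shows that $\gamma_\delta(|\|w\|^2-r|\le\delta)\ge e^{-C\delta M}$.

By Lemma \ref{lem:quartic}, on the set $\{\|w\|_4^4\le\delta\}$ the Gibbs density of $w$ with respect to $\gamma_\delta$ is therefore at most
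\begin{equation}\label{eq:domination}
\exp\big(C\delta M-M(\|w\|^2-r)^2/4\big),
\end{equation}
with $C$ independent of $\delta$. The complement of this set is negligible by Lemma \ref{lem:deloc}. Under $\gamma_\delta$, the variable $Mw\cdot(2+\delta-W)w$ is $\chi^2_M$. Taking $\delta$ small in \eqref{eq:domination}, we conclude that
\begin{equation}\label{eq:energy}
\|w\|^2\to r,\qquad w\cdot(2-W)w\to1\qquad\text{in probability.}
\end{equation}

Let $\Pi$ be the spectral projection of $W$ on $(-\infty,2-\varepsilon]$, and let $\delta\le\varepsilon$. On the range of $\Pi$, the variances under $\gamma_\delta$ are at most $1/(\varepsilon M)$. By Bernstein's inequality,
\[
\big|\|\Pi w\|^2-1\big|\le C\sqrt\varepsilon,\qquad|\Pi w\cdot\Pi w'|\le\varepsilon
\]
outside an event of $\gamma_\delta^{\otimes2}$-probability $e^{-c_\varepsilon M}$, with $c_\varepsilon$ independent of $\delta$. By \eqref{eq:domination} with $\delta$ small, these bounds also hold with Gibbs probability tending to one. Thus $\tilde w=w-\Pi w$ satisfies
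\begin{equation}\label{eq:condensate}
\|\tilde w\|^2=r-1+O(\sqrt\varepsilon),\qquad w\cdot w'=\tilde w\cdot\tilde w'+O(\varepsilon)
\end{equation}
with probability tending to one. In particular, $|w\cdot w'|\le r-1+o(1)$ in probability.

For the matching lower bound, put $y=\xi_1\cdot w$ and $A=y^2-\|w\|^2$. Let $\la\cdot\ra_0$ refer to the mixing measure on the ball with the factor $\cosh(\sqrt a\,y)$ removed. It is independent of $\xi_1$, and its expected total variation distance from the mixing measure on the ball is $O(a)$. By symmetry between sites,
\[
\E\la w\cdot Ww\ra=\frac1a\,\E\frac{\la A\cosh(\sqrt a\,y)\ra_0}{\la\cosh(\sqrt a\,y)\ra_0}=\frac12\E\big[\la Ay^2\ra_0-\la A\ra_0\la y^2\ra_0\big]+O(a).
\]
Here we used that $\E_{\xi_1}A=0$, that the denominator is at least one, and that $y$ is uniformly subgaussian. Moreover,
\[
\E_{\xi_1}[A\,(\xi_1\cdot w')^2]=2(w\cdot w')^2-2\sum_\mu w_\mu^2w_\mu'^2 .
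\]
With Lemma \ref{lem:deloc}, this gives $\E\la w\cdot Ww\ra=\E\la\|w\|^4-(w\cdot w')^2\ra+o(1)$. By \eqref{eq:energy} and $\E\|W\|_\op^2\le C$,
\[
\E\la(w\cdot w')^2\ra\longrightarrow r^2-(2r-1)=(r-1)^2 .
\]
Together with the upper bound, this shows that $|w\cdot w'|\to r-1=1-\tau$.

By \eqref{eq:condensate}, the vectors $\tilde w^1,\tilde w^2,\tilde w^3$ then agree up to signs and errors $O(\varepsilon^{1/4})$. Letting $\varepsilon\to0$ proves the statement about the triple product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Given $w$ and $w'$, the overlap $R$ is an average of $N$ independent signs. Its conditional mean is
\[
\bar R=\frac1N\sum_i\tanh(\sqrt a\,\xi_i\cdot w)\tanh(\sqrt a\,\xi_i\cdot w'),
\]
and its conditional variance is at most $1/N=a^2/M$. We have $(a^{-1/2}\tanh(\sqrt a\,y)-y)^2\le Ca\varphi(y)$. By Lemma \ref{lem:quartic}, it follows that $\bar R/a=w\cdot(I+aW)w'+o(1)$. So $R/a-w\cdot w'\to0$ in probability, and the first assertion follows from Lemma \ref{lem:two}.

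Let $0<\rho<\infty$. We check the conditions of Proposition \ref{prop:marginal}, in probability, for the sequence $X=(\sqrt\rho\,\epsilon,0,0,\dots)$ with $\epsilon\sim\pi$. Condition (i) follows from Lemma \ref{lem:two} and the symmetry $(\sigma,w)\mapsto(-\sigma,-w)$ of each replica. For (ii), Hoeffding's lemma and $|\bar R|\le aK^2\|\Xi\|_\op^2/N$ give
\[
\la e^{2k|R|}\ra\le2\exp\big(2akK^2\|\Xi\|_\op^2/N+2k^2/N\big),
\]
which is bounded in probability.

For (iii), remove two sites as in the proof of Lemma \ref{lem:apriori}(d). By Jensen's inequality,
\[
\E\la\sigma_1\sigma_2\ra^4\le\sup_{\|w\|\le K}\big(\E\sinh^4(\sqrt a\,\xi_1\cdot w)\big)^2\le Ca^4 .
\]
Hence $k^2\E\la R_{1234}^2\ra\le C(a^2+1/M)\to0$.

As in Section \ref{sec:chaos}, coupling along a subsequence and permutation invariance give the asserted limit. The cases $\rho=0$ and $\rho=\infty$ follow by monotonicity in $k$.
\end{proof}

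\appendix
\section{A resolvent estimate at the soft edge}\label{app}

We prove Lemma \ref{lem:loop}. The use of loop equations to obtain moment bounds without logarithmic losses follows Bourgade, Mody and Pain \cite{BMP}, who treat $\beta$-ensembles.

Fix $z=iy$, and abbreviate $s=S_N(z)$ and $P=P_N(z)$. Regard $P$ as a polynomial in $s$, with derivative $P'$. Since $1/\ell=a/\kappa\le C/\kappa$, for $y\le\kappa^2$ we have
\[
|P-(z-s^2)|\le C\frac{\sqrt y}\kappa\,(y+|s|^2).
\]
If $y\le\varepsilon_0\kappa^2$ with $\varepsilon_0$ small, then
\begin{equation}\label{eq:algebra}
|s|^2\le2|P|+3y,\qquad|P'|\le C(|s|+\sqrt y).
\end{equation}

Let $H=GG^\top/N$, $\zeta=(1+a)^2+(1+a)\ell z/N$, $\cR=(\zeta-H)^{-1}$ and $m=N^{-1}\tr\cR$. The vector field $V=\cR G$ on $\R^{N\times M}$ satisfies
\begin{gather*}
G\cdot V=N\tr(H\cR),\qquad V\cdot\nabla\tr\bar\cR=2\tr(H\cR\bar\cR^2),\\
\operatorname{div}V=M\tr\cR+\tr\cR\,\tr(H\cR)+\tr(H\cR^2).
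\end{gather*}
Since $\tr(H\cR)=N(\zeta m-1)$, Gaussian integration by parts against $\bar P$ yields
\[
\E\big[\big((\zeta m-1)(1-m)-a^2m\big)\bar P\big]=N^{-2}\,\E\big[\tr(H\cR^2)\bar P+V\cdot\nabla\bar P\big].
\]
We have $(1+a)m=1+s/\ell$ and $\ell^3=N(1+a)/a$. Therefore
\[
(\zeta m-1)(1-m)-a^2m=-\big((1+a)m-1\big)^2+\big(\zeta-(1+a)^2\big)m(1-m)=P/\ell^2 .
\]
With $d_j=\lambda_j/(1+a)^2\ge0$, the identity becomes
\begin{equation}\label{eq:loop}
\E|P|^2=\E\Big[\bar P\sum_j\frac{d_j}{(z-\chi_{N,j})^2}\Big]+2\,\E\Big[\overline{P'}\sum_j\frac{d_j}{(z-\chi_{N,j})(\bar z-\chi_{N,j})^2}\Big].
\end{equation}

Now $d_j=1+a\chi_{N,j}/\kappa^2$, so
\[
\sum_j\frac{d_j}{|z-\chi_{N,j}|^2}=-\frac{\operatorname{Im}s}y-\frac a{\kappa^2}(\ell+\operatorname{Re}s)\le\frac{C|s|}y .
\]
Put $T=(\E|P|^2)^{1/2}$, which is finite because $|s|\le N+\ell$. By \eqref{eq:algebra}, \eqref{eq:loop} and Cauchy--Schwarz,
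\[
T^2\le\frac Cy\,T\sqrt{T+y}+\frac C{y^2}(T+y).
\]
If $T\le y$, this gives $T\le Cy^{-1/2}$. If $T>y\ge1$, it gives $T\le C$, so that $y\le C$ and again $T\le Cy^{-1/2}$.\qed

\end{document}
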